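# How Little Is Needed to Show That Momentum Maximizes the Margin?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. proved that, on separable data with an exponential-tailed loss, four optimizers converge in direction to the $L^2$ max-margin solution: gradient descent with momentum (GDM), its stochastic version (SGDM), deterministic Adam and stochastic RMSProp. We give a short, self-contained proof of all four results, including the bounded-residual statements. It rests on one criterion: the gradients are bounded, and the iterate stays at bounded distance from the accumulated gradient steps. The criterion follows from a scalar inequality and applies directly to every separable dataset. The proof uses no convergence rate for the loss and is deterministic once the mini-batches are fixed. It also enlarges the admissible learning rates for SGDM.

## 1 Introduction

On separable data, the training loss can be driven to zero along many directions, and the optimizer chooses among them. Soudry et al. [2] showed that gradient descent chooses the max-margin vector $\hat w$, and that its iterates are $(\ln t)\hat w+O(1)$ for almost every dataset. Nacson et al. [3] treated SGD. Wang et al. [1] then obtained the same direction with momentum and with preconditioning.

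The proof in [1] is long. It identifies the constant term in the expansion of the iterates, builds a potential around that expansion for each momentum method, and estimates the increments over four ranges. The adaptive methods first need convergence rates for the loss. Degenerate datasets need an iterated-logarithm expansion imported from [2]. This suggests a question:

> *Is there one elementary reason for all four conclusions?*

There is. Each optimizer stays at bounded distance from the plain sum of its own gradient steps. A bounded displacement changes an exponential only by a bounded factor $\kappa$, and for fixed $\lambda\ge0$ the inequality

$$(\kappa e^{-\rho}-\lambda)\rho\le C-\lambda|\rho|\qquad(\rho\in\mathbb R)$$

holds uniformly for $\kappa$ in a compact subset of $(0,\infty)$. The bound $C$ gives the limiting direction, and the term $-\lambda|\rho|$ gives the bounded residual.

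**Theorem 1 (informal; the main theorem of [1]).** *For a linear model, any separable dataset and an exponential-tailed loss, the parameter norm diverges and the direction converges to that of $\hat w$ under:*

- *GDM and SGDM with a constant learning rate;*
- *deterministic Adam with a constant learning rate, and stochastic RMSProp with a decaying one.*

The formal statements are Theorems 2–5, numbered as in [1]. Table 1 records what the new proof removes.

| Part of the proof | In [1] | Here |
|---|---|---|
| Parameter dynamics | Exact constant term; separate potentials and case analyses | One proposition for all four methods |
| Degenerate data | Iterated-logarithm expansion of [2] | No extra argument |
| Stability of GDM and Adam | Two continuation arguments | One induction |
| Stability of SGDM | One proof per sampling scheme | The scalar inequality, reused |
| Preconditioners | Loss rates $O(1/t)$ and $O(1/\sqrt t)$; a theorem of [9] | No rates; a direct descent estimate |

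*Table 1: The two proofs compared.*

Besides the simplification, we obtain the following.

- SGDM admits a larger learning rate, independent of the margin and valid for both sampling schemes.
- For the logistic loss, GDM and SGDM admit every constant learning rate.
- The datasets on which the residual is bounded are characterized exactly.

**Organization.** Section 2 credits earlier work and Section 3 fixes the setting. Section 4 proves the criterion and treats GDM. Sections 5 and 6 treat sampling and preconditioning, and Section 7 discusses scope. The appendix contains four routine verifications.

## 2 Further related works

**Implicit regularization.** Tracking the squared distance to a logarithmic ray is the method of [2]. Letting the comparison sequence use the same mini-batches as the optimizer is due to [3]. Both ideas are used in [1] and here. Other routes to margin maximization, for convex losses and without momentum, appear in [5, 6, 7].

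The argument closest to ours is that of Wu, Braverman and Lee [4]. They analyze logistic gradient descent at any learning rate through a restoring drift orthogonal to $\hat w$, assuming that the support vectors have positive dual coefficients and span the data. We use a restoring drift for the whole residual and show that it survives bounded perturbations and sampling. We know of no earlier proof of the full Theorem 1 other than [1].

**Momentum and adaptive methods.** The energy in Lemma 3 is the heavy-ball energy of [8], in the preconditioned form used in [1]. Freezing the gradients over epochs and bounding the second moment below by past gradients, as in Lemma 7, follows the strategy of Shi et al. [9].

That a positive stability constant eventually makes adaptive updates gradient-like is exploited in [1, 10]. Fan and Szepesvári [11] describe late full-batch Adam, with decaying steps, as a summably perturbed gradient method. Without that constant the limiting direction is different [12].

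No result from these papers is used in our proofs.

## 3 Preliminaries

**Problem setting.** Labels are absorbed into the data $x_1,\dots,x_N\in\mathbb R^d$, and $\sigma$ is the spectral norm of $(x_1,\dots,x_N)$. For a subset $B\subseteq[N]$ of size $b$, put

$$\mathcal L(w)=\frac1N\sum_{i=1}^N\ell(\langle w,x_i\rangle),\qquad \mathcal L_B(w)=\frac1b\sum_{i\in B}\ell(\langle w,x_i\rangle),\qquad \varphi=-\ell'.$$

Step $t$ uses the gradient $g_t=\nabla\mathcal L_{B_t}(w_t)$. The letter $C$ denotes positive constants independent of $t$. They may depend on the run and change from line to line.

**Sampling.** Deterministic methods have $B_t=[N]$. *With replacement* means that the $B_t$ are independent uniform subsets of size $b$. *Without replacement* means that the $K=N/b$ batches of each epoch partition $[N]$, in any manner. Call the batches *balanced* if, for each $i$,

$$\sum_{s\le t}\big(\mathbf 1[i\in B_s]-b/N\big)=O(t^{2/3}).$$

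Full batches and sampling without replacement are balanced. Sampling with replacement is balanced almost surely, by Hoeffding's inequality and the Borel–Cantelli lemma. This is our only use of probability.

**Optimizers.** The initial point $w_1$ is arbitrary and $m_0=\nu_0=0$. GDM and SGDM are

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad w_{t+1}=w_t-\eta m_t. \tag{1}$$

Adam uses the same $m_t$ with $\beta=\beta_1$, a constant $\varepsilon>0$, and the coordinatewise rules

$$\nu_t=\beta_2\nu_{t-1}+(1-\beta_2)g_t^2,\qquad w_{t+1}=w_t-\eta_t\frac{\hat m_t}{\sqrt{\varepsilon+\hat\nu_t}}, \tag{2}$$

where $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat\nu_t=\nu_t/(1-\beta_2^t)$. RMSProp is the case $\beta_1=0$. Our proof also covers the version of RMSProp with $\nu_t$ in place of $\hat\nu_t$, which the appendix of [1] uses.

**Assumptions.** These are the assumptions of [1], with its normalization of the tail constants.

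**Assumption 1.** Some $w$ satisfies $\langle w,x_i\rangle>0$ for all $i$.

**Assumption 2.** The loss is differentiable, $\varphi>0$, and $\liminf_{z\to-\infty}\varphi(z)>0$. As $z\to\infty$, we have $\ell(z)\to0$ and $\varphi(z)=(1+O(e^{-\mu z}))e^{-z}$ for some $\mu>0$.

**Assumption 3.** Either **(D)** $\varphi$ is $H_s$-Lipschitz on $[s,\infty)$ for each $s$, or **(S)** $\varphi$ is $H$-Lipschitz on $\mathbb R$.

Convexity is not assumed. Since $\varphi$ is positive and continuous,

$$\varphi(z)\le Ce^{-z}\quad(z\ge0),\qquad \varphi(z)\ge C^{-1}\min\{1,e^{-z}\}\quad(z\in\mathbb R). \tag{3}$$

We use nothing more precise about the tail.

**Definition 1.** Let $\hat w$ minimize $\|w\|$ subject to $\langle w,x_i\rangle\ge1$ for all $i$, and let $\gamma=1/\|\hat w\|$. The *support set* is $S=\{i:\langle\hat w,x_i\rangle=1\}$. The KKT conditions give

$$\hat w=\sum_i v_ix_i,\qquad v_i\ge0,\qquad v_i=0\ \text{ for } i\notin S.$$

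The dataset is *nondegenerate* if $v$ can be chosen positive on all of $S$. We fix one $v$, positive on $S$ whenever possible.

**Definition 2.** The iterates *follow the max-margin ray at speed $\alpha>0$* if

- **(a)** $\|w_t-\alpha(\ln t)\hat w\|=O(\sqrt{\ln t})$, and
- **(b)** $w_t-\alpha(\ln t)\hat w$ is bounded when the dataset is nondegenerate.

Part (a) implies $\|w_t\|\to\infty$ and $w_t/\|w_t\|\to\hat w/\|\hat w\|$. By the next lemma, part (b) gives a bounded residual for almost every dataset. Both lemmas below are proved in Appendix A.

**Lemma 1** (cf. [2, Lemma 12]). *Almost every separable dataset is nondegenerate.*

**Lemma 2.** *If the batches are balanced and $f_{t+1}-f_t=O(t^{-3/4})$, then $\sum_t(\mathbf 1[i\in B_t]-b/N)f_t/t$ converges for each $i$.*

## 4 Implicit regularization of GDM

Under (D), put $s_0=\ell^{-1}(N\mathcal L(w_1))$ and $\Lambda=\sigma^2H_{s_0}/N$.

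**Theorem 2.** *Under Assumptions 1, 2 and 3(D), GDM with $\beta\in[0,1)$ and $0<\eta<2/\Lambda$ follows the max-margin ray at speed $1$.*

This is exactly the parameter range of [1]. We keep the two stages of that paper, but Stage II now needs only bounded gradients from Stage I.

### Stage I: Bounded gradients

We allow a preconditioner so that the lemma also serves Adam.

**Lemma 3.** *Assume (D) and full batches. Let $m_t$ be as in (1), and let $w_{t+1}=w_t-P_tm_t$ with $P_t$ positive diagonal. Suppose that for some $p>0$ and $q\ge0$,*

$$P_t\preceq pI,\qquad \beta^2P_t\preceq q^2P_{t-1}\ \ (t\ge2),\qquad \frac{\Lambda p}{2}<\frac{1-q}{1-\beta}.$$

*Then $g_t$ is bounded and $E_t=\langle m_t,P_tm_t\rangle$ is summable.*

*Proof.* Replace $\ell$ on $(-\infty,s_0]$ by its tangent line at $s_0$. The resulting objective $\tilde{\mathcal L}$ is $\Lambda$-smooth, and $\tilde{\mathcal L}(w_1)=\mathcal L(w_1)$. If $\tilde{\mathcal L}(w)\le\mathcal L(w_1)$, each individual loss is at most $\ell(s_0)$. Then all margins $\langle w,x_i\rangle$ are at least $s_0$, and $\nabla\tilde{\mathcal L}(w)=\nabla\mathcal L(w)$.

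Set $E_0=0$. By Cauchy–Schwarz,

$$(1-\beta)\langle g_t,P_tm_t\rangle=E_t-\beta\langle m_{t-1},P_tm_t\rangle\ge E_t-q\sqrt{E_{t-1}E_t}\ge E_t-\tfrac q2(E_{t-1}+E_t).$$

Let $\xi_t=\tilde{\mathcal L}(w_t)+\frac{q}{2(1-\beta)}E_{t-1}$. If $\xi_t\le\xi_1$, then $g_t=\nabla\tilde{\mathcal L}(w_t)$. Smoothness and $\|P_tm_t\|^2\le pE_t$ therefore give

$$\xi_{t+1}\le\xi_t-\Big(\frac{1-q}{1-\beta}-\frac{\Lambda p}2\Big)E_t.$$

By induction this holds for all $t$. Hence $\sum E_t<\infty$, and the margins stay in $[s_0,\infty)$, where $\varphi$ is bounded. ∎

### Stage II: One criterion for the parameter dynamics

The following statement refers to no particular update rule.

**Proposition 1.** *Let the data be separable, the batches balanced, and (3) valid. Let $w_t$ be any sequence such that, for some $h>0$ and $\alpha\in(0,1]$,*

$$g_t=O(1)\qquad\text{and}\qquad w_t=-h\sum_{s<t}s^{\alpha-1}g_s+O(1). \tag{4}$$

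*Then $w_t$ follows the max-margin ray at speed $\alpha$.*

We compare each sampled example's gradient coefficient with its share of the motion along the ray. Define

$$\lambda_i=\frac{\alpha N}{b}v_i,\qquad c_{t,i}=\frac hb\,t^{\alpha-1}\varphi(\langle w_t,x_i\rangle)-\frac{\lambda_i}t,\qquad \delta_t=\sum_{i\in B_t}c_{t,i}x_i,\qquad r_t=\sum_{s<t}\delta_s.$$

The definitions and Lemma 2 with $f_t=1$ give

$$-ht^{\alpha-1}g_t=\delta_t+\frac1t\sum_{i\in B_t}\lambda_ix_i,\qquad \sum_{s<t}\frac1s\sum_{i\in B_s}\lambda_ix_i=\alpha(\ln t)\hat w+O(1). \tag{5}$$

Neither (5) nor the next lemma requires (4).

**Lemma 4 (the scalar inequality).** *For each $M$ there is a $C$ such that, for all large $t$, all $i$, and all $\rho$ within distance $M$ of $\langle w_t-\alpha(\ln t)\hat w,x_i\rangle$,*

$$c_{t,i}\,\rho\le\frac{C-\lambda_i|\rho|}{t}.$$

*Proof.* Put $z=\langle w_t,x_i\rangle$ and $\psi=(h/b)t^\alpha\varphi(z)$, so that $tc_{t,i}=\psi-\lambda_i$.

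For $\rho\ge0$ the claim is $\psi\rho\le C$. For large $t$ we have $z\ge\alpha\ln t+\rho-M\ge0$. So (3) gives $\psi\le Ce^{-\rho}$, which suffices.

For $\rho<0$ the claim is $(2\lambda_i-\psi)|\rho|\le C$, which is trivial if $\lambda_i=0$. Otherwise $i\in S$, so $z\le\alpha\ln t-|\rho|+M$. Now (3) gives $\psi\ge C^{-1}\min\{t^\alpha,e^{|\rho|}\}$. For large $t$, the factor $2\lambda_i-\psi$ can thus be positive only when $|\rho|$ is below a constant. ∎

*Proof of Proposition 1.* **(a)** By (4) and (5),

$$w_t-\alpha(\ln t)\hat w=r_t+O(1),\qquad \delta_t=O(1). \tag{6}$$

Lemma 4 therefore applies to $\rho_{t,i}=\langle r_t+\delta_t/2,x_i\rangle$. For large $t$,

$$\|r_{t+1}\|^2-\|r_t\|^2=2\sum_{i\in B_t}c_{t,i}\rho_{t,i}\le\frac1t\Big(C-2\sum_{i\in B_t}\lambda_i|\langle r_t,x_i\rangle|\Big). \tag{7}$$

Dropping the negative term and summing gives $\|r_t\|^2=O(\ln t)$.

**(b)** By (a) and (3),

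$$t^{\alpha-1}\varphi(\langle w_t,x_i\rangle)\le t^{-1-\alpha(\langle\hat w,x_i\rangle-1)+o(1)}.$$

Thus $|c_{t,i}|\le t^{-1+o(1)}$ for all $i$, and $\sum_t|c_{t,i}|<\infty$ for $i\notin S$. Delete the indices outside $S$ from the definitions of $\delta_t$ and $r_t$. This preserves (6), and hence (7) with sums over $B_t\cap S$.

Now $r_t$ lies in the span of the support vectors. By nondegeneracy, $r\mapsto\frac{2b}N\sum_{i\in S}\lambda_i|\langle r,x_i\rangle|$ is a norm on that span, so it is at least $c_0\|r\|$ for some $c_0>0$. Lemma 2 with $f_t=|\langle r_t,x_i\rangle|$ shows that

$$V_t:=\|r_t\|^2+2\sum_{s<t}\sum_{i\in S}\Big(\mathbf 1[i\in B_s]-\frac bN\Big)\frac{\lambda_i|\langle r_s,x_i\rangle|}{s}=\|r_t\|^2+O(1).$$

By (7), $V_{t+1}-V_t\le(C-c_0\|r_t\|)/t$ for large $t$. So $V_t$ can increase only when $\|r_t\|\le C/c_0$. At those times both $V_t$ and its increase are bounded by constants. Hence $V_t$ is bounded above, and $r_t$ is bounded. ∎

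*Proof of Theorem 2.* Lemma 3 with $P_t=\eta I$, $p=\eta$ and $q=\beta$ bounds $g_t$, and hence $m_t$. The recursion for $m_t$ telescopes to

$$\sum_{s<t}(g_s-m_s)=\frac{\beta}{1-\beta}\,m_{t-1}. \tag{8}$$

Since $w_t=w_1-\eta\sum_{s<t}m_s$, condition (4) holds with $h=\eta$ and $\alpha=1$. ∎

## 5 Adding random sampling

**Theorem 3.** *Under Assumptions 1, 2 and 3(S), let $\beta\in[0,1)$ and*

$$0<\eta<\frac{2b}{H\sigma^2}\cdot\frac{1-\beta}{1+\beta}. \tag{9}$$

*Then SGDM follows the max-margin ray at speed $1$ for every balanced sequence of batches. In particular, this holds almost surely with replacement and always without replacement.*

**Remark 1 (the learning rate).** Since all margins of $\hat w$ are at least $1$, we have $\sigma\ge\sqrt N\gamma$. Consequently

$$\frac{H\beta\sigma^3}{\sqrt{Nb}\,\gamma(1-\beta)}+\frac{H\sigma^4}{2b\gamma^2}\ \ge\ \frac{H\sigma^2}{b}\Big(\frac{\beta\sqrt b}{1-\beta}+\frac N2\Big)\ \ge\ \frac{H\sigma^2}{2b}\cdot\frac{1+\beta}{1-\beta}.$$

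Theorem 3 of [1] requires $1/\eta$ to exceed the left side, so (9) contains its range. At $\beta=0$ the gain is a factor of at least $N$.

By (8) and Proposition 1, Theorem 3 reduces to the following lemma.

**Lemma 5.** *Under the conditions of Theorem 3, $g_t$ is bounded.*

*Proof.* Use the notation of Stage II with $h=\eta$ and $\alpha=1$. Unrolling (1) gives $w_t=w_1-\eta\sum_{s<t}(1-\beta^{t-s})g_s$. By (5),

$$w_t=(\ln t)\hat w+y_t+O(1),\qquad y_t:=\sum_{s<t}(1-\beta^{t-s})\delta_s.$$

Put $\kappa=b/(\eta H)$. We claim that for large $t$,

$$c_{t,i}\big(\langle y_t,x_i\rangle+\kappa c_{t,i}\big)\le C/t. \tag{10}$$

Let $z=\langle w_t,x_i\rangle$. If $z\ge0$, then $c_{t,i}$ is bounded, and Lemma 4 applies to the bracket. If $z<0$, then $c_{t,i}>0$ for large $t$ by (3). In that case the bracket is negative for large $t$, because

$$\kappa c_{t,i}\le\varphi(z)/H\le\varphi(0)/H-z,\qquad \langle y_t,x_i\rangle\le z-\ln t+C.$$

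This proves (10).

Sum (10) over $i\in B_t$ and use $\|\delta_t\|^2\le\sigma^2\sum_{i\in B_t}c_{t,i}^2$. After enlarging $C$, we get for all $t$

$$\langle\delta_t,y_t\rangle+\kappa\sigma^{-2}\|\delta_t\|^2\le C/t.$$

On the other hand, with $\beta^0=1$ and $2\langle\delta_s,\delta_t\rangle\le\|\delta_s\|^2+\|\delta_t\|^2$,

$$2\sum_{t\le n}\langle\delta_t,y_t\rangle=\sum_{s,t\le n}(1-\beta^{|t-s|})\langle\delta_s,\delta_t\rangle\ge\|r_{n+1}\|^2-\frac{1+\beta}{1-\beta}\sum_{t\le n}\|\delta_t\|^2.$$

Combining the two inequalities,

$$\|r_{n+1}\|^2+\Big(\frac{2\kappa}{\sigma^2}-\frac{1+\beta}{1-\beta}\Big)\sum_{t\le n}\|\delta_t\|^2\le C(1+\ln n).$$

The coefficient in parentheses is positive by (9). Hence $r_t$, $\delta_t$ and $y_t=r_t-\sum_{s<t}\beta^{t-s}\delta_s$ are all $O(\sqrt{\ln t})$. Every margin therefore tends to infinity, and $g_t\to0$. ∎

## 6 Adding a preconditioner

When the gradients are square-summable, the preconditioner contributes only a bounded displacement.

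**Lemma 6.** *In (2), suppose that $\eta_t$ is nonincreasing, $g_t$ is bounded and $\sum_t\eta_t\|g_t\|^2<\infty$. Then*

$$w_t=-\varepsilon^{-1/2}\sum_{s<t}\eta_sm_s+O(1).$$

*Proof.* Since $m_t$ is bounded,

$$\Big\|\frac{\hat m_t}{\sqrt{\varepsilon+\hat\nu_t}}-\frac{m_t}{\sqrt\varepsilon}\Big\|\le C(\beta_1^t+\|\nu_t\|_1),$$

and likewise with $\nu_t$ in place of $\hat\nu_t$. These errors are summable against $\eta_t$, because

$$\sum_t\eta_t\|\nu_t\|_1=\sum_s\|g_s\|^2(1-\beta_2)\sum_{t\ge s}\eta_t\beta_2^{t-s}\le\sum_s\eta_s\|g_s\|^2.\qquad∎$$

### 6.1 Deterministic Adam

**Theorem 4.** *Under Assumptions 1, 2 and 3(D), let $\beta_1\ge0$ and $\beta_1^4<\beta_2<1$, and put $q=\beta_1^{1/2}\beta_2^{-1/8}<1$. Deterministic Adam with a constant learning rate*

$$0<\eta<2\sqrt\varepsilon\,(1-q)/\Lambda$$

*follows the max-margin ray at speed $1$.*

**Remark 2 (the learning rate).** Theorem 4 of [1] asks for a small $\eta$. The bound in its appendix is at most $\sqrt\varepsilon(1-q^2)/H_s$ for some $s\le s_0$. There $H_s$ serves as a smoothness constant of $\mathcal L$, so the factor $\sigma^2/N$ is suppressed. With that factor restored, or for data with $\|x_i\|\le1$, our range contains that one, since $1-q^2<2(1-q)$.

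*Proof of Theorem 4.* Adam has the form in Lemma 3, with $\beta=\beta_1$ and

$$P_t=\frac{\eta}{1-\beta_1^t}\operatorname{diag}(\varepsilon+\hat\nu_t)^{-1/2},\qquad p=\frac{\eta}{(1-\beta_1)\sqrt\varepsilon}.$$

Appendix B checks that $\beta_1^2P_t\preceq q^2P_{t-1}$. Thus $g_t$ is bounded and $\sum_t\langle m_t,P_tm_t\rangle<\infty$.

Bounded gradients give $P_t\succeq C^{-1}I$, so $m_t$ is square-summable. So is $g_t=(m_t-\beta_1m_{t-1})/(1-\beta_1)$. Lemma 6 and (8) give (4) with $h=\eta/\sqrt\varepsilon$ and $\alpha=1$. ∎

### 6.2 Stochastic RMSProp

Put $R=K\max_i\|x_i\|/\gamma$, and note that $R\ge K$.

**Theorem 5.** *Under Assumptions 1, 2 and 3(S), let $0<1-\beta_2\le1/(100dR^2)$. For every $\eta>0$, RMSProp without replacement and with $\eta_t=\eta/\sqrt t$ follows the max-margin ray at speed $1/2$.*

**Remark 3 (the range of $\beta_2$).** Theorem 5 of [1] asks only that $\beta_2$ be sufficiently near $1$, and its proof imports a threshold from [9]. We derive our own. It does not depend on $w_1$, $\eta$ or $\varepsilon$.

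Here $m_t=g_t$. The next lemma and Lemma 6 give (4) with $h=\eta/\sqrt\varepsilon$ and $\alpha=1/2$, which proves Theorem 5.

**Lemma 7.** *Under the conditions of Theorem 5, $g_t$ is bounded and $\sum_t\eta_t\|g_t\|^2<\infty$.*

*Proof.* We show that the loss eventually decreases over windows of fixed length. Since $\langle\hat w,x_i\rangle\ge1$, we have $\sum_i\varphi(\langle w,x_i\rangle)\le N\langle-\nabla\mathcal L(w),\hat w\rangle$. Hence $\nabla\mathcal L$ never vanishes, and

$$\Big\|\frac1b\sum_{i\in A}\varphi(\langle w,x_i\rangle)x_i\Big\|\le R\|\nabla\mathcal L(w)\|\qquad\text{for every }A\subseteq[N]. \tag{11}$$

Write

$$G_t=\|\nabla\mathcal L(w_t)\|,\qquad \Gamma_t=\min\{1,G_t/\sqrt\varepsilon\},\qquad D_t=\operatorname{diag}(\varepsilon+\nu_t)^{-1/2}.$$

Bias correction only multiplies the entries of $D_t$ by $1+o(1)$. From $\nu_t\ge(1-\beta_2)g_t^2$ and (11) we get $D_tg_t=O(\Gamma_t)$, so $w_{t+1}-w_t=O(\eta_t\Gamma_t)=o(G_t)$. Smoothness then gives $G_{t+1}/G_t\to1$. Dividing the inequality $\|\nu_t\|_\infty\le\beta_2\|\nu_{t-1}\|_\infty+(1-\beta_2)R^2G_t^2$ by $G_t^2$ now yields

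$$\limsup_t\|\nu_t\|_\infty/G_t^2\le R^2. \tag{12}$$

As $K(1-\beta_2)\le1/4$, there is a multiple $T$ of $K$ with $1/4\le T(1-\beta_2)\le1/2$. It satisfies $T\ge25dR^2$ and $\beta_2^T\ge1/2$. Let $n\to\infty$ through multiples of $T$, and freeze the gradients at $w_{n+1}$:

$$\bar g=\nabla\mathcal L(w_{n+1}),\qquad \tilde g_t=\nabla\mathcal L_{B_t}(w_{n+1}),\qquad G=G_{n+1},\qquad\Gamma=\Gamma_{n+1}.$$

The $\tilde g_t$ average to $\bar g$ over each epoch. For $n-T<t\le n+T$, smoothness gives $g_t=\tilde g_t+o(\Gamma)$. Therefore

$$w_{n+T+1}-w_{n+1}=-\eta_n\sum_{t=n+1}^{n+T}D_t\tilde g_t+o(\eta_n\Gamma). \tag{13}$$

*The mean term.* For large $n$ and $n<t\le n+T$, (12) gives $\varepsilon+\|\nu_t\|_\infty\le\varepsilon+2R^2G^2\le(2RG/\Gamma)^2$. Hence

$$\langle\bar g,D_t\bar g\rangle\ge G\Gamma/(2R). \tag{14}$$

*The sampling error.* Jensen's inequality on the preceding window gives, coordinatewise,

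$$\nu_n\ge(1-\beta_2)\beta_2^T\sum_{t=n-T+1}^ng_t^2\ge\tfrac18\big(\bar g+o(1)\big)^2.$$

So $\|D_n\bar g\|_\infty\le3$ for large $n$. This norm is also at most $G/\sqrt\varepsilon$, and hence at most $3\Gamma$.

Each diagonal entry of $\beta_2^{(t-n)/2}D_t$ is positive and nonincreasing in $t$. On $n\le t\le n+T$, the factor $\beta_2^{-(t-n)/2}$ increases within $[1,\sqrt2]$. The entry $(D_t)_{jj}$ thus has total variation at most $(2\sqrt2-1)(D_n)_{jj}\le2(D_n)_{jj}$ there.

The partial sums $\sum_{s=n+1}^t(\tilde g_s-\bar g)$ vanish at the end of each epoch. By (11), their norms are at most $(R+K)G\le2RG$. Summation by parts gives

$$\Big|\sum_{t=n+1}^{n+T}\langle\bar g,D_t(\tilde g_t-\bar g)\rangle\Big|\le4RG\,\|D_n\bar g\|_1\le12dR\,G\Gamma. \tag{15}$$

*Descent.* Combine (13)–(15) with smoothness. The quadratic remainder is $O(\eta_n^2\Gamma^2)=o(\eta_nG\Gamma)$, so for large $n$,

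$$\mathcal L(w_{n+T+1})-\mathcal L(w_{n+1})\le-\eta_nG\Gamma\Big(\frac T{2R}-12dR-o(1)\Big)\le-\tfrac14\eta_nG\Gamma.$$

Along multiples $n$ of $T$, the loss $\mathcal L(w_{n+1})$ is therefore bounded and $\eta_nG_{n+1}\Gamma_{n+1}$ is summable. A bounded loss bounds the margins from below, and hence bounds $G_{n+1}$.

Since $G_{t+1}/G_t\to1$, it follows that $G_t$ is bounded and $\sum_t\eta_tG_t\Gamma_t<\infty$. Finally, $\Gamma_t\ge G_t/C$ because $G_t$ is bounded, and $\|g_t\|\le RG_t$ by (11). ∎

## 7 Discussions

**Arbitrary learning rates.** If $\varphi$ is bounded, as it is for the logistic loss, then $g_t$ is bounded automatically. Identity (8) and Proposition 1 are then the entire proof for GDM and SGDM, for every $\eta>0$ and $\beta\in[0,1)$. This extends the directional convergence in [4] to momentum, mini-batches and all separable datasets.

**Every dataset versus almost every dataset.** Under (4), the residual is bounded *only* for nondegenerate data (Appendix C). It is unbounded, for example, when $x_1=(1,0)$ and $x_2=(1,1)$. The boundedness claims in Theorems 3 and 4 of [1] must therefore be read for almost every dataset, which is how they are proved there. The direction converges for every dataset, as in Theorem 6 of [1].

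**Scope.** On degenerate data, our $O(\sqrt{\ln t})$ bound suffices for the theorem but is coarser than the iterated-logarithm expansion of [2]. We do not treat the multiclass extension or the exact loss constant in the appendix of [1], which lie outside its main theorem.

## 8 Conclusion

Once the four optimizers are stable, momentum and preconditioning displace the accumulated gradient steps by a bounded amount. One scalar inequality shows that such a displacement affects neither the limiting direction nor the boundedness of the residual. For a further optimizer, it is enough to verify (4).

## Appendix A: Preparations

*Proof of Lemma 1.* By Carathéodory's theorem for cones, $\hat w$ is a positive combination of linearly independent vectors $(x_i)_{i\in J}$ with $J\subseteq S$. So $\hat w$ equals $w_J$, the unique vector in their span whose inner product with each of them is $1$.

The vector $w_J$ depends only on $(x_i)_{i\in J}$. For fixed $J$ and $j\notin J$, the equation $\langle w_J,x_j\rangle=1$ confines $x_j$ to a hyperplane, so by Fubini's theorem it defines a null set of datasets. Outside these finitely many null sets, $S=J$. ∎

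*Proof of Lemma 2.* We have $f_t=O(t^{1/4})$, so $f_t/t-f_{t+1}/(t+1)=O(t^{-7/4})$. Sum by parts against the partial sums of $\mathbf 1[i\in B_t]-b/N$, which are $O(t^{2/3})$. The boundary term is $O(t^{-1/12})$ and the summands are $O(t^{-13/12})$. ∎

## Appendix B: Adam's bias correction

Fix $t\ge2$. For $0\le x<1$ let

$$\theta(x)=\frac{x(1-x^{t-1})}{1-x^t}=1-\frac1{1+x+\dots+x^{t-1}}.$$

This function is increasing and satisfies $\theta(x)\le x$. With $y=\beta_2^{1/4}>\beta_1$,

$$\theta(\beta_2)=y^3\theta(y)\,\frac{\sum_{k=0}^3y^{k(t-1)}}{\sum_{k=0}^3y^{kt}}\ge y^3\theta(y)\ge y^2\theta(\beta_1)^2.$$

Since $\hat\nu_t=\theta(\beta_2)\hat\nu_{t-1}+(1-\theta(\beta_2))g_t^2$, we have $\varepsilon+\hat\nu_t\ge\theta(\beta_2)(\varepsilon+\hat\nu_{t-1})$. Therefore

$$\beta_1^2P_tP_{t-1}^{-1}\preceq\frac{\beta_1\theta(\beta_1)}{\sqrt{\theta(\beta_2)}}\,I\preceq\frac{\beta_1}{y}\,I=q^2I.\qquad∎$$

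## Appendix C: Nondegeneracy is necessary

Assume the hypotheses of Proposition 1, and suppose that $w_t-\alpha(\ln t)\hat w$ is bounded. Put

$$A_{t,i}=\frac hb\sum_{s<t}\mathbf 1[i\in B_s]\,s^{\alpha-1}\varphi(\langle w_s,x_i\rangle).$$

By (3) and Lemma 2, $A_{t,i}=\Theta(\ln t)$ for $i\in S$, and $A_{t,i}=O(1)$ otherwise. By (4), $\sum_iA_{t,i}x_i=\alpha(\ln t)\hat w+O(1)$. Any subsequential limit of $(A_{t,i}/(\alpha\ln t))_i$ therefore expresses $\hat w$ as a combination of the support vectors with all coefficients positive. ∎
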